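# How Expensive Can One Bit of Information Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon studied how many queries are needed to halve a finite version space, and related this halving complexity to learning complexity and to the strong halving dimension. We determine how far these relations can be improved. For every query type, the expected number of queries of an always-correct randomized learner, on its worst target, exceeds the halving complexity *minus* 1/2. The earlier bound was the halving complexity *times* 1/2. The additive constant is optimal for disjointness queries, and for equivalence and membership queries the bound is optimal to within 1/2.

We also refute the claim that the strong halving dimension of a given version space determines, up to a constant factor, the number of equivalence queries needed to halve it. For $n$ concepts and dimension at most $d$, where $d\ge2$, we find the exact worst case. It is $\Theta(d\log(n/d))$ for $n\ge4d$. For fixed $d$, its leading term is attained even with proper hypotheses. When the dimension is maximized over all subclasses, Simon's bound is valid, and we show that its factor $\ln4$ is optimal. All results concern query counts only.

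## 1 Introduction

In Angluin's model of exact learning [1], a learner identifies an unknown member of a finite class $\mathcal C$ by asking queries. The concepts that agree with all answers so far form the version space. Simon [11] proposed to study a single step of this process: eliminating half of a given version space $\mathcal V$, whatever the answers may be. We write $\mathrm{HC}(\mathcal V)$ for the number of queries that this takes, and $\mathrm{HC}_*$ for its maximum over $\mathcal V\subseteq\mathcal C$.

One attraction of halving is that it yields lower bounds for randomized learners. Let RLC and DLC denote the randomized and the deterministic learning complexity. Theorem 3.1 of [11]¹ shows, for arbitrary query types, that

$$\tfrac12\,\mathrm{HC}_*<\mathrm{RLC}\qquad\text{and}\qquad \mathrm{HC}_*\le\mathrm{DLC}\le\lfloor\log|\mathcal C|\rfloor\cdot\mathrm{HC}_* .\tag{1}$$

A second attraction is that halving appeared to have a sharper combinatorial description than learning, where the classical bounds are a factor of about $\log|\mathcal C|$ apart.² For equivalence queries with hypotheses from $\mathcal H$, Theorem 4.4 of [11] asserts that

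$$\mathrm{SHdim}(\mathcal V,\mathcal H)\le\mathrm{HC}^{EQ}(\mathcal V,\mathcal H)\le\lceil\ln(4)\cdot\mathrm{SHdim}(\mathcal V,\mathcal H)\rceil,\tag{2}$$

where SHdim is the strong halving dimension.

We ask for the best possible forms of (1) and (2), and obtain the following answers.

- The first inequality in (1) need not lose any constant factor. For all query types, $\mathrm{RLC}>\mathrm{HC}_*-\frac12$. Thus, up to rounding, one bit costs no more in the worst case than all bits together cost in expectation. We also show $\mathrm{DLC}\ge2\,\mathrm{HC}_*-2$. As bounds for arbitrary query types, both are optimal for every value $\mathrm{HC}_*\ge2$.

- The upper bound in (2) is false, and no function of the dimension alone can replace it. A version space of size $n=2^{m+1}$ and dimension 2 can require $\log n$ proper equivalence queries. We determine the exact maximum of $\mathrm{HC}^{EQ}(\mathcal V,\mathcal H)$ for every size $n\ge2$ and every bound $d\ge2$ on the dimension. The characterization of the power of membership queries that was derived from (2) fails as well.

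- The version of (2) in which all terms are maximized over $\mathcal V\subseteq\mathcal C$ is correct. Its upper bound cannot be lowered by more than one query.

For membership queries the first result has a simple explanation. An adversary can give majority answers, and the learner can sort its queries so that those eliminating the most concepts come first. The result then resembles the classical fact that a nonincreasing density on $[0,\infty)$ has its median at or below its mean. For general queries, reordering may change the answers. We replace it by an adversary that decides online which rounds to charge to the halving game.

Section 2 fixes the notation. Section 3 compares halving with learning. Section 4 gives the exact relations between halving complexity and strong halving dimension. Section 5 applies the constructions to membership queries and to the last inequality in (1).

---

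¹ All statements and numbers quoted from [11] refer to the manuscript of December 18, 2002.

² See [9, 5] for these bounds, [4] for arbitrary query types, and [6, 8] for later bounds in terms of the Littlestone dimension. For membership queries, randomized complexity has been bounded by means of splitting parameters [10, 2], and a halving dimension for infinite classes is studied in [12]. We know of no earlier improvement of the factor 1/2 in (1) for general queries, and of no earlier counterexample to (2).

## 2 Definitions and Notation

We use the model of [11]. Let $X$ be finite, and let $\mathcal C\subseteq\mathcal H$ be classes of functions from $X$ to $\{0,1\}$ with $|\mathcal C|\ge2$. We identify a function with the set on which it equals 1. We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$.

**Queries.** Each answer $R$ to a query $Q$ is consistent with a certain set of concepts, and every concept is consistent with at least one answer to $Q$. The members of $\mathcal W\subseteq\mathcal C$ that are consistent with $R$ form the set $\mathcal W[Q,R]$. The answer is *honest* for $\mathcal W$ if this set is nonempty. Three query types from [1] occur in our examples.

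- A *membership query* (MQ) asks for the label of an instance.
- An *equivalence query* (EQ) presents some $H\in\mathcal H$. It receives YES if $H$ is the target, and otherwise an instance on which the two differ.
- A *disjointness query* presents some $H\in\mathcal H$. It receives YES if $H$ is disjoint from the target, and otherwise a common element.

**Learning complexity.** The adversary fixes a target in advance and gives answers consistent with it. It sees the queries but not the learner's random bits. Learning ends when the version space is a singleton. DLC is the optimal worst-case number of queries of a deterministic learner. RLC is the optimal worst-case expected number of queries of a randomized learner. We assume throughout that DLC is finite.

**Halving complexity.** For nonempty $\mathcal W$, let $L(\mathcal W,k)$ be the number of concepts that a learner can be sure to eliminate from $\mathcal W$ with $k$ honestly answered queries. Thus $L(\mathcal W,0)=0$ and

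$$L(\mathcal W,k)=\max_Q\ \min_{R\text{ honest}}\Big(|\mathcal W|-|\mathcal W[Q,R]|+L(\mathcal W[Q,R],k-1)\Big).\tag{3}$$

For $|\mathcal V|\ge2$, the number $\mathrm{HC}(\mathcal V)$ is the least $k$ with $L(\mathcal V,k)\ge|\mathcal V|/2$. Its maximum over all such $\mathcal V\subseteq\mathcal C$ is $\mathrm{HC}_*$. We display the query type and the classes when they matter.

**Lemma 2.1** *If $\emptyset\ne\mathcal W'\subseteq\mathcal W$, then $L(\mathcal W',k)\le L(\mathcal W,k)$.*

**Proof** This is clear if $L(\mathcal W,k)\ge|\mathcal W'|$. Otherwise, use an optimal adversary for $\mathcal W$. It eliminates at most $L(\mathcal W,k)$ members of $\mathcal W'$, so its answers are also honest for $\mathcal W'$. •

**Strong halving dimension.** A *sample* is a set of labeled instances, called *points*, in which no instance has both labels. A point is positive or negative according to its label, and it *excludes* the concepts that disagree with it. An *explanation* of a sample is a member of $\mathcal H$ that agrees with all its points.

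**Definition 2.2** ([11]) *$\mathrm{SHdim}(\mathcal V,\mathcal H)$ is the least integer $d\ge1$ such that every sample without an explanation contains at most $d$ points that together exclude at least half of $\mathcal V$. Its maximum over all $\mathcal V\subseteq\mathcal C$ with $|\mathcal V|\ge2$ is $\mathrm{SHdim}_*(\mathcal C,\mathcal H)$.*

## 3 Sharp Relations between Halving and Learning

**Theorem 3.1** *For every class $\mathcal C$ and every set of allowed queries,*

$$\mathrm{RLC}>\mathrm{HC}_*-\tfrac12,\tag{4}$$

$$\mathrm{DLC}\ge2\,\mathrm{HC}_*-2.\tag{5}$$

*Moreover, for every $\mathcal V\subseteq\mathcal C$ of size $n\ge2$ and every $k\ge1$,*

$$n-L(\mathcal V,k)\le1+(n-1)\cdot\frac{\mathrm{RLC}-1}{2k-1}.\tag{6}$$

The left side of (6) is the size to which $k$ deterministic queries can reduce $\mathcal V$. The proof rests on a lemma that converts an adversary's guarantee for $k$ rounds into guarantees for longer games.

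**Lemma 3.2** *Let $k\ge1$ and $L(\mathcal W,k)\le g$. In a game of $T$ rounds that starts from $\mathcal W$, let $w_t$ be the number of concepts eliminated in round $t$.*

*(a) If $T\ge k$, some deterministic honest adversary ensures*
$$\sum_{t=1}^Tw_t\le\frac gk\cdot T.$$

*(b) If $T\ge2k-1$, some deterministic honest adversary ensures*
$$\sum_{t=1}^T(T+1-t)\,w_t\le\frac gk\cdot\frac{T(T+1)}2.$$

**Proof** We treat both parts together. Let $\alpha$ be the coefficient of $w_1$, and let $\sigma$ be the sum of all coefficients. So $(\alpha,\sigma)=(1,T)$ in (a) and $(\alpha,\sigma)=(T,T(T+1)/2)$ in (b). The claim is that the weighted sum can be kept at most $g\sigma/k$.

Call $T$ *admissible for $k$* if it satisfies the hypothesis of the part under consideration. In both parts this is equivalent to $k\alpha\le\sigma$. Equality holds exactly when $T$ is the least admissible value.

We use induction on $T$, for all $\mathcal W$, $k$ and $g$ simultaneously. The adversary answers the first query by a minimizer in (3). Let $\mathcal W'$ be the new version space, and put $w=w_1$. By Lemma 2.1 and (3),

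$$L(\mathcal W',k)\le g\qquad\text{and}\qquad L(\mathcal W',k-1)\le g-w.\tag{7}$$

In particular $w\le g$. If $T=1$, then $k=1$ and we are done.

Let $T\ge2$. The coefficients of $w_2,\dots,w_T$ are those of a game of $T-1$ rounds, and they sum to $\sigma-\alpha$. The adversary now selects one of the two guarantees in (7).

*Case 1: $w\le g/k$ and $k\alpha<\sigma$.* Then $T-1$ is admissible for $k$. By induction with the first guarantee, the weighted sum can be kept at most

$$\alpha w+\frac gk(\sigma-\alpha)\le\frac{g\sigma}k.$$

*Case 2: $w>g/k$ or $k\alpha=\sigma$.* Here $k\ge2$, because $w\le g$ and $\alpha<\sigma$. Also, $T-1$ is admissible for $k-1$. By induction with the second guarantee, the weighted sum can be kept at most

$$\alpha w+\frac{g-w}{k-1}(\sigma-\alpha)=\frac{g\sigma}k-\Big(w-\frac gk\Big)\frac{\sigma-k\alpha}{k-1}\le\frac{g\sigma}k.\qquad\bullet$$

The rule of charging a round only when its gain is large enough is reminiscent of threshold rules in streaming submodular maximization [3].

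**Proof of Theorem 3.1**

**Proof of Inequality (6)** Put $g=L(\mathcal V,k)$. Let $ADV$ be the adversary from Lemma 3.2(b) for $\mathcal V$ and $T=2k-1$. For each $C\in\mathcal V$, define an adversary $ADV_C$ with target $C$. During the first $T$ rounds it copies $ADV$, as long as the answers of $ADV$ are consistent with $C$. From then on it gives fixed answers consistent with $C$.

Take any randomized learner and fix its random bits. Let $N_C$ be the number of its queries against $ADV_C$. Run the learner against $ADV$, adding arbitrary queries if it stops early. Let $\mathcal W_t$ consist of the members of $\mathcal V$ that survive $t$ rounds of this run. Lemma 3.2(b) gives

$$\sum_{t=0}^{T}(n-|\mathcal W_t|)=\sum_{t=1}^T(T+1-t)\,w_t\le(2k-1)g.$$

If $C\in\mathcal W_t$, the runs against $ADV$ and $ADV_C$ agree during the first $t$ rounds. If also $|\mathcal W_t|\ge2$, then learning has not ended, so $N_C>t$.

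Put $f(1)=0$ and $f(m)=m$ for $m\ge2$. For $1\le m\le n$ we have $f(m)\ge n(m-1)/(n-1)$, with equality only for $m\in\{1,n\}$. Therefore

$$\frac1n\sum_{C\in\mathcal V}N_C\ \ge\ \frac1n\sum_{t=0}^Tf(|\mathcal W_t|)\ \ge\ \sum_{t=0}^T\frac{|\mathcal W_t|-1}{n-1}\ \ge\ 2k-(2k-1)\frac g{n-1}.\tag{8}$$

The adversaries $ADV_C$ do not depend on the random bits. Taking expectations, we find a $C$ for which $E[N_C]$ is at least the right side of (8). Hence RLC is at least this number, and (6) follows by rearranging.

**Proof of Inequality (4)** If $\mathrm{HC}_*=1$, use $\mathrm{RLC}\ge1$. Otherwise choose $\mathcal V$ with $\mathrm{HC}(\mathcal V)=\mathrm{HC}_*$, and put $n=|\mathcal V|$ and $k=\mathrm{HC}_*-1$. The integer $g=L(\mathcal V,k)$ is less than $n/2$, so $g\le(n-1)/2$. The right side of (8) is thus at least $k+\frac12$.

Suppose that the left side of (8) equals $k+\frac12$. Then equality holds throughout, and every $|\mathcal W_t|$ is 1 or $n$. This makes the second expression in (8) an integer, a contradiction. So the left side exceeds $k+\frac12$ for every choice of random bits, and by integrality it does so by at least $1/(2n)$. Taking expectations gives (4).

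**Proof of Inequality (5)** We may assume $\mathrm{HC}_*\ge2$ and take $\mathcal V$, $k$ and $g$ as above. By Lemma 3.2(a), an adversary can play $2k-1$ rounds while losing at most $(2k-1)g/k<n-1$ concepts. Against a deterministic learner, these answers are consistent with at least two targets. On either of them the learner needs at least $2k$ queries. •

The next result shows that (4) and (5) are best possible.

**Theorem 3.3** *Let $h\ge2$.*

1. *For disjointness queries and every $\varepsilon>0$, there are classes with $\mathrm{HC}_*=h$ and $\mathrm{RLC}<h-\frac12+\varepsilon$.*
2. *For membership queries, proper equivalence queries, or both together, there is a class with $\mathrm{HC}_*=h$, $\mathrm{DLC}=2h-2$ and $\mathrm{RLC}\le h-\frac1{2h-1}$.*

**Proof** For part 1, put $k=h-1$ and $n=2k\ell+1$, where $\ell\ge1$. Let $\mathcal C$ consist of the singletons in $\mathbb Z_n$, and let $\mathcal H$ consist of the cyclic intervals of length at most $\ell$. Answering YES $k$ times eliminates at most $k\ell<n/2$ concepts. Hence $\mathrm{HC}_*\ge h$.

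The learner queries $2k$ consecutive disjoint intervals of length $\ell$, starting at a uniformly random position. The target is revealed in round $t$ with probability $\ell/n$. With probability $1/n$ it lies in none of the intervals, and then it is known after round $2k$. Thus

$$\mathrm{RLC}\le\frac{\ell k(2k+1)+2k}n=h-\frac12+\frac{k-1/2}n<h.$$

Now (4) gives $\mathrm{HC}_*=h$, and it remains to choose $\ell$ large.

For part 2, take the singletons on $n=2h-1$ points. Each query has an honest answer that eliminates at most one concept, so $\mathrm{HC}_*\ge h$. Testing a candidate either eliminates it or identifies the target. Hence $\mathrm{DLC}\le n-1$, and (5) gives $\mathrm{HC}_*=h$ and $\mathrm{DLC}=2h-2$. Testing in random order costs at most $(1+\dots+(n-1)+(n-1))/n=h-1/n$ queries in expectation. •

## 4 Exact Bounds in Terms of the Strong Halving Dimension

In this section all queries are equivalence queries.

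Several constructions share one device. We start with $a_0$ *active* concepts on a domain $X_0$. We add $N$ new instances $y_1,\dots,y_N$, where $N\in\{a_0-1,a_0\}$ and $N\ge1$. All functions defined on $X_0$ are extended by zeros. Finally we add the $N$ *ballast* concepts $\{y_1\},\dots,\{y_N\}$.

The resulting version space $\mathcal V$ has $\lfloor|\mathcal V|/2\rfloor=N$. Consequently:

> $(*)$ $\mathcal V$ is halved if and only if the number of surviving active concepts is at most the number of eliminated ballast concepts.

Our adversaries answer a ballast hypothesis $\{y_i\}$ by the negative counterexample $y_i$, which eliminates at most that one concept. They answer all other hypotheses by negative counterexamples from $X_0$, which eliminate no ballast.

**Example 4.1** Let $X_0=[m]\times\{0,1\}$. The active concepts are the graphs of the $2^m$ functions from $[m]$ to $\{0,1\}$. Add $2^m$ ballast concepts, and let $\mathcal H=\mathcal V$.

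Any positive point excludes at least half of $\mathcal V$. A sample with only negative points and without an explanation must contain both $(i,0)$ and $(i,1)$ for some $i$. These two points exclude all active concepts. Hence $\mathrm{SHdim}(\mathcal V,\mathcal V)\le2$.

The adversary answers the $t$-th active hypothesis by its element in $\{t\}\times\{0,1\}$. Consider $t$ active and $s$ ballast queries with $t+s\le m$. Then $2^{m-t}>m-t\ge s$ active concepts survive. By $(*)$,

$$\mathrm{HC}^{EQ}(\mathcal V,\mathcal V)\ge m+1=\log|\mathcal V|.$$

Since $\lceil2\ln4\rceil=3$, the upper bound in (2) already fails for $m=3$, with 16 concepts.

The gap in the proof of (2) is that the dimension of the initial space $\mathcal V$ is applied to later version spaces $\mathcal W\subset\mathcal V$. Their dimension can be larger. The argument is valid with $\mathrm{SHdim}_*$ in place of SHdim, so Corollary 4.5 of [11] is unaffected. So is the lower bound in (2).

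To state the correct upper bound, fix $d\ge2$ and define, for integers $a\ge0$,

$$\psi(a)=a-\Big\lceil\frac ad\Big\rceil=\Big\lfloor\Big(1-\frac1d\Big)a\Big\rfloor,\qquad\varphi_d(a)=\min\{t:\psi^t(a)=0\},\qquad\lambda_d=\frac1{\ln\frac d{d-1}}.$$

The map $\psi$ is nondecreasing. It satisfies $\psi(a)\le a-1$ for $a\ge1$, and $\psi(a)\ge1$ for $a\ge2$. We have $d-1<\lambda_d<d$, and for $a\ge d$,

$$\lambda_d\ln\frac ad\le\varphi_d(a)\le\lambda_d\ln\frac ad+d+1.\tag{9}$$

For the upper bound, $\lceil\lambda_d\ln(a/d)\rceil$ steps reduce $a$ to at most $d$, and $d$ further steps reduce it to 0. For the lower bound, iterate $\psi(a)+d-1\ge(1-1/d)(a+d-1)$. This gives $\varphi_d(a)\ge\lambda_d\ln\frac{a+d-1}{d-1}$.

**Theorem 4.2** *Let $d\ge2$ and $n\ge2$. Over all finite domains and all $\mathcal V\subseteq\mathcal H$ with $|\mathcal V|=n$ and $\mathrm{SHdim}(\mathcal V,\mathcal H)\le d$,*

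$$\max\ \mathrm{HC}^{EQ}(\mathcal V,\mathcal H)=\varphi_d(\lceil n/2\rceil).$$

**Proof** We begin with the upper bound. It applies the majority argument of [5, 11] to the number of concepts that remain to be eliminated, as in the greedy analysis of covering problems (compare [7]).

Let $\mathcal W$ be the current version space, and suppose that its *excess* $e=|\mathcal W|-\lfloor n/2\rfloor$ is positive. Call a labeled instance *cheap* if it excludes fewer than $e/d$ members of $\mathcal W$. Since $e/d\le|\mathcal W|/2$, no instance is cheap with both labels. So the cheap points form a sample.

Any set of at most $d$ cheap points excludes fewer than $e$ members of $\mathcal W$. It therefore leaves more than $n/2$ members of $\mathcal V$. By Definition 2.2, the sample of cheap points has an explanation $H$, and the learner queries $H$.

The answer YES halves $\mathcal V$. A counterexample disagrees with $H$, so it is not cheap, and it lowers the excess to at most $\psi(e)$. The initial excess is $\lceil n/2\rceil$, which proves the upper bound.

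For the lower bound, put $a_0=\lceil n/2\rceil$ and let $P$ be the set of all maps $p:[a_0]\to[d]$. Let $X_0=P\times[d]$, and call each set $\{p\}\times[d]$ a *row*. The active concepts are the distinct sets

$$C_i=\{(p,p(i)):p\in P\},\qquad i\in[a_0].$$

Add $\lfloor n/2\rfloor$ ballast concepts. Let $\mathcal H$ consist of the ballast concepts and the graphs of all maps $f:P\to[d]$. Then $\mathcal V\subseteq\mathcal H$.

Consider a sample without an explanation. If it labels some $y_i$ positively, this point leaves only one concept. Otherwise some row contains two positive points or $d$ negative points, since in every other case the graph of some $f$ is an explanation. These at most $d$ points exclude all active concepts. Hence $\mathrm{SHdim}(\mathcal V,\mathcal H)\le d$.

Suppose that the graph of $f$ is queried while $a$ active concepts survive. The adversary picks a map $p$ that takes each value at most $\lceil a/d\rceil$ times on their indices. It returns $(p,f(p))$ as a negative counterexample. At least $\psi(a)$ active concepts survive.

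Consider $t$ such queries and $s$ ballast queries with $t+s<\varphi_d(a_0)$. Then $\psi^t(a_0)>s$, since otherwise $\psi^{t+s}(a_0)=0$. By $(*)$, the version space is not yet halved. In particular, all answers were honest. •

The hypothesis class in this proof is much larger than $\mathcal V$. For fixed $d$, this is not needed to obtain the leading term $\lambda_d\ln n$.

**Theorem 4.3** *For every $d\ge2$ and $\varepsilon>0$, there are arbitrarily large classes $\mathcal V$ with*

$$\mathrm{SHdim}(\mathcal V,\mathcal V)\le d\qquad\text{and}\qquad\mathrm{HC}^{EQ}(\mathcal V,\mathcal V)\ge(1-\varepsilon)\,\lambda_d\ln|\mathcal V|.$$

**Proof** We place a copy of the previous hypothesis class at each node of a deep tree. Let $B\ge2$ and $D\ge1$. Let $U$ be the set of words over $[B]$ of length at most $D$. Let $P$ be the set of maps $[B]\to[d]$, and let $F$ be the set of maps $P\to[d]$.

Put $X_0=U\times P\times[d]$, with rows $\{u\}\times\{p\}\times[d]$. For $v\in U$ and $f\in F$, the active concept $C_{v,f}$ contains $(u,p,j)$ exactly in the following cases:

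- $u$ is not a prefix of $v$;
- $u=v$ and $f(p)=j$;
- $ua$ is a prefix of $v$ for a letter $a$ with $p(a)=j$.

Every active concept meets every row. The rows not contained in $C_{v,f}$ are those whose word is a prefix of $v$. So the concept determines $v$, and then also $f$. Add as many ballast concepts as there are active concepts. Then $|\mathcal V|=2|F||U|\le4|F|B^D$.

*The dimension.* Let $S$ be a sample without an explanation in $\mathcal V$. A positive point excludes all active concepts or all ballast concepts. So assume that all points of $S$ are negative. We show that at most $d$ of them exclude all active concepts.

The sample contains a point from $X_0$, since otherwise any active concept would explain it. Choose such a point $z$ whose word $u$ is longest. Note that $z$ excludes every $C_{v,f}$ for which $u$ is not a prefix of $v$. There are three cases.

1. The word $u'$ of some point of $S$ is not a prefix of $u$. By the choice of $u$, no word has both $u$ and $u'$ as prefixes. This point and $z$ exclude all active concepts.
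2. $S$ contains a point $(u',p,p(a))$ such that $u'a$ is a prefix of $u$. This point excludes every $C_{v,f}$ for which $u$ is a prefix of $v$. Together with $z$, it excludes all active concepts.
3. Neither case applies. Then the concepts $C_{u,f}$ are excluded only by points of $S$ with word $u$. All of them are excluded, so $S$ contains an entire row with word $u$. Otherwise some $f$ would avoid $S$ in every such row. The $d$ points of this row exclude all active concepts.

*The adversary.* The adversary keeps a word $u$ and a set $I\subseteq[B]$ with $|I|\ge2$. Its invariant is that $C_{v,f}$ survives whenever $ua$ is a prefix of $v$ for some $a\in I$. Initially $u$ is empty and $I=[B]$.

Given an active hypothesis $H$, it picks a map $p$ that takes each value at most $\lceil|I|/d\rceil$ times on $I$. It returns some $(u,p,j)\in H$ as a negative counterexample, and removes $p^{-1}(j)$ from $I$. This preserves the invariant and leaves at least $\psi(|I|)\ge1$ letters. If only one letter $a$ is left, the adversary replaces $u$ by $ua$ and resets $I$ to $[B]$.

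Each extension of $u$ takes at least $r=\varphi_d(B)-1\ge1$ rounds. Put $E=\lfloor\sqrt D\rfloor$. During the first $r(D-E)$ rounds, the length of $u$ is at most $D-E$. Hence at least $B^{E-1}$ active concepts survive, while at most $rD$ ballast concepts are eliminated. For large $D$, $(*)$ gives $\mathrm{HC}^{EQ}(\mathcal V,\mathcal V)>r(D-E)$.

Since $F$ does not depend on $D$,

$$\liminf_{D\to\infty}\frac{\mathrm{HC}^{EQ}(\mathcal V,\mathcal V)}{\ln|\mathcal V|}\ge\frac{\varphi_d(B)-1}{\ln B}.$$

By (9), the right side tends to $\lambda_d$ as $B\to\infty$. •

We turn to the maximized parameters. Corollary 4.5 of [11] bounds $\mathrm{HC}_*^{EQ}$ by $\lceil\ln(4)\cdot\mathrm{SHdim}_*\rceil$. This is within one query of the truth.

**Theorem 4.4** *Let $d\ge1$. The maximum of $\mathrm{HC}_*^{EQ}(\mathcal C,\mathcal H)$ over all pairs with $\mathrm{SHdim}_*(\mathcal C,\mathcal H)\le d$ equals*

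$$\kappa=\lceil\lambda_{2d}\ln2\rceil,$$

*and $\kappa\ge\lceil d\ln4\rceil-1$. The maximum is attained with $\mathcal H=\mathcal C$.*

**Proof** The number $\kappa$ is the least $t$ with $(1-\frac1{2d})^t\le\frac12$. The estimate for $\kappa$ follows from $\lambda_{2d}>2d-1$.

The upper bound is Simon's argument. For a version space $\mathcal W$ with $|\mathcal W|\ge2$, the points that exclude fewer than $|\mathcal W|/(2d)$ of its members form a sample. Since $\mathrm{SHdim}(\mathcal W,\mathcal H)\le d$, this sample has an explanation. Querying it leaves at most $(1-\frac1{2d})|\mathcal W|$ concepts. So $\kappa$ queries halve any version space.

For the lower bound we use a product of singleton classes. Let $\mathcal C=\mathcal H$ consist of the graphs of all maps $[\kappa]\to[2d]$, with rows $\{i\}\times[2d]$. Let $\mathcal V\subseteq\mathcal C$. A sample without an explanation has two positive points in one row, or an entirely negative row. In the first case, one of the two points excludes at least half of $\mathcal V$. In the second case, split the row into two sets of $d$ points. One of these sets excludes at least half of $\mathcal V$. Hence $\mathrm{SHdim}_*(\mathcal C,\mathcal C)\le d$.

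The adversary answers the $t$-th hypothesis by its element in row $t$. After $t<\kappa$ rounds, the surviving fraction of $\mathcal C$ is $(1-\frac1{2d})^t>\frac12$. •

## 5 Two Applications of the Constructions

The first application concerns membership queries. For $K\subseteq X$, let $\mathcal V_K$ and $\mathcal H_K$ consist of the restrictions to $K$. Put

$$M=\max_{K\subseteq X}\mathrm{HC}^{EQ,MQ}(\mathcal V_K,\mathcal H_K).$$

Corollary 5.2 of [11] asserts that $M\le\mathrm{HC}^{EQ}(\mathcal V,\mathcal H)\le\ln(4)\cdot M$.

Distinct concepts may have the same restriction, so this statement has two readings. One may count restrictions with multiplicity, and let the answer YES end the game. Or one may count each restriction once. The statement fails under both readings.

**Corollary 5.1** *The class $\mathcal V=\mathcal H$ of Example 4.1 has $\mathrm{HC}^{EQ}(\mathcal V,\mathcal H)=m+1$. With multiplicities, $M\le2$. Without multiplicities, $M\ge2^{m-1}+1$.*

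**Proof** The first claim follows from Example 4.1 and Theorem 4.2, since $\varphi_2(2^m)=m+1$.

Count with multiplicities. If $K$ contains both $(i,0)$ and $(i,1)$ for some $i$, then these two membership queries halve $\mathcal V_K$. Otherwise $\mathcal H_K$ contains the empty set. An equivalence query with the empty set receives YES or a positive counterexample, and either answer ends the game.

Now count without multiplicities. Let $K$ consist of $(1,0)$, $(1,1)$ and all $y_i$. Then $\mathcal V_K=\mathcal H_K$ is the class of singletons on $2^m+2$ points. Each query can be answered so as to eliminate at most one of them. •

The second application concerns the last inequality in (1). Example 2.4 of [11] already shows that it is tight when $\mathrm{HC}_*=1$. It cannot be improved by a constant factor for large halving complexity either.

**Corollary 5.2** *Let $a\ge d\ge2$ and $h=\lceil\lambda_d\ln2\rceil$. For equivalence queries there are classes $\mathcal C\subseteq\mathcal H$ with $|\mathcal C|=a$, $\mathrm{HC}_*\le h$ and*

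$$\mathrm{DLC}\ge(h-1)\log(a/d)-1.$$

**Proof** Use the construction of Theorem 4.2 with $a_0=a$ and without ballast. Its adversary shows $\mathrm{DLC}\ge\varphi_d(a)-1$. Now (9) gives the stated lower bound.

Given a version space $\mathcal W$ with $|\mathcal W|\ge2$, query the hypothesis that selects in each row an instance contained in the most members of $\mathcal W$. A negative counterexample leaves at most $(1-1/d)|\mathcal W|$ concepts. Every other answer leaves at most $|\mathcal W|/2$. Hence $\mathrm{HC}_*\le h$. •

Two questions remain open:

- For equivalence and membership queries with $\mathrm{HC}_*=h\ge2$, the infimum of RLC lies between $h-\frac12$ and $h-\frac1{2h-1}$. Are the singletons extremal?
- The classes in Theorem 4.3 are very large compared with $d$. Is $\Theta(d\log(n/d))$ also the worst case for proper hypotheses when $n$ is polynomial in $d$?
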